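# EXPONENTIAL AND PSPACE LOWER BOUNDS FOR CHANGE POINT EM VIA CELLULAR AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Time-Varying Hidden Markov Model (TV-HMM) locates change points by an EM algorithm that starts from equal-length blocks and uses more change points than necessary. Each iteration is cheap, and few are needed in experiments. We show that the second property has no worst-case counterpart, even for univariate data. Hard EM, which alternates between regime means and optimal locations, can simulate in real time any one-dimensional cellular automaton from a class defined by a local acyclicity condition. Consequently, its worst-case number of iterations on $n$ scalars is $2^{\Theta(n)}$, and deciding whether it returns a change point in a given window is PSPACE-complete. We then transfer the construction to the full-batch variational EM of TV-HMM, with Gaussian noise, unknown means and variances, and learned transition matrices. For suitable fixed signals and sample size tending to infinity, this algorithm visits $2^{\Omega(\tilde K)}$ well-separated segmentations, where the fitted number $\tilde K$ of change points exceeds the true number. Its large-sample output after a prescribed number of iterations is PSPACE-hard to predict. The signals have jumps of exponentially different sizes and many changes inside one initial block.

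## 1 INTRODUCTION

Offline Change Point Detection (CPD) divides an observed sequence into homogeneous regimes. Given the locations, the regime parameters are easy to estimate. Given the parameters, the locations follow from a recursion along the sequence. Many methods alternate between these two tasks, so their running time depends on how many alternations are needed.

In this paper, we study that number for left-to-right models, in which a regime is never revisited. Chib (1998) formulates CPD with such a hidden Markov model. Kehagias (2004) fits one by hard assignments, in the manner of the segmental $k$-means of Juang & Rabiner (1990). Hallac et al. (2016) and Vadarevu & Karamcheti (2020) propose other iterative heuristics as fast substitutes for exact dynamic programming (Bellman, 1961). Our starting point is **TV-HMM** (Anonymous), whose variational EM costs $\mathcal O(\tilde KN^2)$ per full-batch iteration on $N$ observations and is run for about 30 iterations in simulations.

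Lower bounds are better understood for clustering. Har-Peled & Sadri (2005) show that Lloyd's algorithm can take $\Omega(n)$ iterations on the line. Arthur & Vassilvitskii (2006) obtain $2^{\Omega(\sqrt n)}$ in high dimension, and Vattani (2011) obtains $2^{\Omega(n)}$ in the plane. Roughgarden & Wang (2016) prove that predicting its output is PSPACE-complete when the dimension is part of the input. Exponentially long sequences of improving moves are also known for the Hartigan–Wong method on the line (Manthey & van Rhijn, 2024) and for path-structured constraint problems (Kaznatcheev et al., 2020).

However, these exponential constructions do not apply to univariate CPD. Here every regime is an interval summarized by one mean, and all locations are optimized jointly, so there is no order of moves for an adversary to choose. To our knowledge, the best previous lower bound for this iteration is the linear one, obtained by sorting the example of Har-Peled & Sadri. Our contributions are as follows:

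1) We show that hard EM on a scalar sequence can simulate a class of cellular automata, with one iteration per time step and a constant number of observations per cell.

2) We deduce that its worst-case iteration count is $2^{\Theta(n)}$ and that predicting its output is PSPACE-complete. The hardness persists with equal-length initialization and an over-specified number of change points.

3) We prove that the full-batch variational EM of **TV-HMM** follows these runs as the sample size grows. It therefore has no iteration bound that is polynomial in $\tilde K$ and uniform over signals and sample sizes.

## 2 CHANGE POINT EM AND ITS ITERATION COMPLEXITY

Let $g\in\mathbb Q^n$ be a sequence with $K=\#\{i:g_i\ne g_{i+1}\}$ change points. A segmentation is a vector of integers $0=\tau_0\le\tau_1\le\dots\le\tau_{\tilde K}\le\tau_{\tilde K+1}=n$, with regimes $I_k=(\tau_{k-1},\tau_k]$. As in **TV-HMM**, regimes may be empty.

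### 2.1 Hard EM: The Noise-Free Case

For levels $\theta\in\mathbb R^{\tilde K+1}$, define
$$\mathcal C(\tau,\theta)=\sum_k\sum_{i\in I_k}(g_i-\theta_k)^2 .$$

---

**Algorithm 1** Hard EM

**Input:** A sequence $g$ and a segmentation $\tau$ without empty regimes.

1. Set each $\theta_k$ to the mean of $g$ on $I_k$.
2. If $\tau$ minimizes $\mathcal C(\cdot,\theta)$, return $\tau$.
3. Replace $\tau$ by a global minimizer of $\mathcal C(\cdot,\theta)$, delete empty regimes, and go to 1.

---

Ties are broken by any fixed polynomial-time rule. An iteration is one execution of line 3. We write $\tau^0,\dots,\tau^T$ for the run and put $\tau^t=\tau^T$ for $t>T$. The run is *strict* if, for every $t\ge0$, the segmentation $\tau^{t+1}$ is the unique minimizer for the means of $\tau^t$ and no regime is deleted.

### 2.2 Theoretical Analysis

We consider automata whose cells read the symbol on their left and one bit of the symbol on their right.

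**A1**: The *rule* consists of a finite alphabet $\Sigma$, a flag $\chi:\Sigma\to\{0,1\}$ and a map $F:\Sigma\times\Sigma\times\{0,1\}\to\Sigma$. For every fixed $x^*\in\Sigma$, the directed graph with edges $x\to F(x^*,x,f)$, $f\in\{0,1\}$, is acyclic after loops are removed.

**A2**: Cells $j=1,\dots,m$ evolve by $x_j^{t+1}=F(x_{j-1}^t,x_j^t,\chi(x_{j+1}^t))$. Cells $0$ and $m+1$ are frozen, and $\chi(x_{m+1})=0$. The initial configuration is such that cell $m$ never changes.

Under **A1**, a cell can keep changing only if its left neighbor keeps changing.

**Theorem 1** (Real-Time Simulation). *Fix a rule satisfying **A1**. From an initial configuration satisfying **A2**, one can compute in polynomial time a rational sequence of length $\mathcal O(m)$ and an initial segmentation such that:*

- *the run of **Algorithm** 1 is strict;*
- *for each $1\le j\le m$, the symbol $x_j^t$ is a function of one change point of $\tau^t$, where neither the function nor the index of that change point depends on $t$.*

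**Theorem 2** (Complexity of Hard EM).

- *The maximum number of iterations of **Algorithm** 1, over rational sequences of length at most $n$ and initial segmentations, is $2^{\Theta(n)}$.*
- *Given $g$ in binary, an initial segmentation and an interval $J$, it is PSPACE-complete to decide whether the output has a change point in $J$. This holds even if the initial regimes have equal length and $\tilde K>K$.*

The proofs are in Appendices B and C.

**Remark**. A wide numerical range is necessary, by the potential argument of Har-Peled & Sadri (2005). Suppose that the $g_i$ are integers bounded by $Y$. After every iteration except the last, some surviving regime changes its mean. The change is at least $n^{-2}$ and lowers the cost by at least $n^{-4}$. The initial cost is at most $nY^2$, so there are at most $n^5Y^2+1$ iterations.

## 3 SYNTHETIC SEQUENCES

In this section, we describe the automaton to which **Theorem** 1 is applied. We then embed the resulting sequence in a longer one that admits equal-length initialization.

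### 3.1 A Clock and a Tape

The automaton contains a chain in which each unit activates the next one twice, as in Vattani (2011). We implement the chain by the request–acknowledge handshake of asynchronous circuits and use it to drive a computation.

Fix an alphabet $\Gamma=\{0,\dots,|\Gamma|-1\}$, a local map $\Delta:\Gamma^3\to\Gamma$ and a letter $\mathrm{acc}$, as specified in Appendix A.2. Each symbol of our automaton has a *signal* bit in addition to its flag. There are five types of cell. Types never change, and a cell keeps its symbol unless a move is specified.

- A **clock** cell holds $(\alpha,k)\in\{0,1,2\}\times\{0,1\}$. Its flag is $k$ and its signal is $\mathbf 1\{\alpha=1\}$. It moves $(0,k)\to(1,k)$ if the left signal differs from $k$. It moves $(1,k)\to(2,k)$ if the right flag is 1, and $(2,k)\to(0,1-k)$ if the right flag is 0.
- A **relay** cell holds one bit, which is both its flag and its signal. It copies the left signal.
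- A **tape** cell holds a signal and four elements $i,\mathrm{cur},\mathrm{old},\mathrm{buf}$ of $\Gamma$. Its flag is $\mathbf 1\{\mathrm{cur}=i\}$. When the left signal differs from its own, it performs a *tick*, consisting of the following operations in order:
  1. Copy the left signal.
  2. If the right flag is 1, set $\mathrm{buf}\leftarrow i$.
  3. If $i=|\Gamma|-1$, set $(\mathrm{old},\mathrm{cur})\leftarrow(\mathrm{cur},\Delta(\mathrm{old}_{\rm left},\mathrm{cur},\mathrm{buf}))$. Here $\mathrm{old}_{\rm left}=0$ if the left neighbor is not a tape cell.
  4. Increase $i$ by one modulo $|\Gamma|$.
- A **lamp** has flag and signal 0. It switches from off to on when its left neighbor is a tape cell with $\mathrm{cur}=\mathrm{acc}$.
- An **inert** cell has flag and signal 0 and never moves.

The initial row consists of a frozen clock symbol $(1,0)$, then $m_1\ge1$ clock cells $(0,0)$, a relay holding 0, $m_2\ge0$ tape cells, an unlit lamp and two inert cells. Thus $m=m_1+m_2+3$. The fields $\mathrm{cur}$ spell a string that does not end in $\mathrm{acc}$, and all other tape fields are 0.

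**Lemma 1.** *This automaton satisfies **A1** and **A2**. The relay changes exactly $2^{m_1}$ times. The tape performs $\lfloor2^{m_1}/|\Gamma|\rfloor$ parallel applications of $\Delta$ with boundary letters 0. The lamp is eventually on if and only if one of these applications writes $\mathrm{acc}$ in the last position.*

### 3.2 Equal-Length Initialization

Let $g^\circ$ be a *core* sequence of length $n^\circ$ with a strict run. Suppose that its initial segmentation has $k^\circ$ regimes, with means $\theta_1^\circ,\dots,\theta^\circ_{k^\circ}$. Put $L=n^\circ+2$ and $G=k^\circ L+1$. For $\tilde K\ge2n^\circ+4$ and $H>0$, concatenate the following $\tilde K+1$ blocks of length $L$:

- one block with constant value $H$;
- $k^\circ$ blocks with constant values $\theta_1^\circ,\dots,\theta^\circ_{k^\circ}$;
- one block consisting of the *spike* $GH-L\sum_k\theta_k^\circ$, the core, and the *guard* $-2GH$;
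- $\tilde K-k^\circ-1$ blocks with constant value $-6GH$, called the *tail*.

Call the resulting sequence $g$ and its length $n$. The first $k^*=k^\circ+2$ change points and regimes of a segmentation are called *main*. The remaining regimes are *tail regimes*.

**Lemma 2.** *We have $K<\tilde K$ and $n\le\tilde K^2$. For a polynomial-time computable $H$, the following holds when **Algorithm** 1 starts from the equal-length blocks. For every $t\ge0$, all minimizers for the means of $\tau^t$ have the same main change points. These are the two ends of the core, the position after the guard, and the shifted change points of iterate $t+1$ of the core.*

## 4 EXTENSION TO THE VARIATIONAL **TV-HMM**

We now consider the Gaussian **TV-HMM** in dimension one. Regime $k$ has mean $u_k\sim\mathcal N(0,\beta^{-1})$ and precision $\Lambda_k\sim\mathcal W(\nu_0,V_0)$. Its variational factors are $\mathcal N(\mu_k,L_k^{-1})$ and $\mathcal W(\nu_k,V_k)$. Write $\bar\Lambda_k=\nu_kV_k$ and
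$$\ell_k(y)=\mathrm E_Q\log\mathcal N(y\mid u_k,\Lambda_k^{-1}).$$
**Algorithm** 2 is the inference procedure of **TV-HMM** without subsampling, written with half-open regimes.

---

**Algorithm 2** Full-batch variational EM

**Initialization:** Let $\ell_k$ be the Gaussian log-density with the sample mean $\mu_k$ and sample variance $1/\bar\Lambda_k$ of the $k$-th equal-length block. Let $\Pi_k(i,\cdot)$ be uniform on $\{i,\dots,N\}$.

At iteration $t=1,2,\dots$:

1. Set $Q(\tau)\propto\prod_k\Pi_k(\tau_{k-1},\tau_k)\exp\{\sum_k\sum_{i\in I_k}\ell_k(y_i)\}$. Report its marginal modes $\hat\tau^t_k$.
2. Put $\omega_{ki}=Q(i\in I_k)$ and $N_k=\sum_i\omega_{ki}$. Update, in order,
$$L_k=\beta+N_k\bar\Lambda_k,\qquad \mu_k=\frac{\bar\Lambda_k}{L_k}\sum_i\omega_{ki}y_i,\qquad \nu_k=\nu_0+N_k,$$
$$V_k^{-1}=V_0^{-1}+\sum_i\omega_{ki}(y_i-\mu_k)^2+N_k/L_k .$$
3. Set $\Pi_k(i,j)\leftarrow\Pi_k(i,j)+\eta\,Q(\tau_k=j\mid\tau_{k-1}=i)$.

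---

**A3**: The signal $g$ is a sequence from **Lemma** 2, multiplied by a positive integer to clear denominators. Put $Y=\max_i|g_i|$ and $\varepsilon=(3n\cdot n!\,Y^2)^{-1}$. We observe
$$y_i=\varepsilon g_{\lceil in/N\rceil}+\xi_i,\qquad i=1,\dots,N,$$
with independent standard normal $\xi_i$. The signal and the positive constants $\beta,\nu_0,V_0,\eta$ are fixed, and $N\to\infty$ through multiples of $n$.

**Theorem 3** (Complexity of Variational EM). *Under **A3**, let $\tau^t$ be the run in **Lemma** 2. For every fixed $t\ge1$,*
$$\hat\tau_k^t=\tfrac Nn\tau_k^t+\mathcal O_p(\sqrt N)\quad(k\le k^*),\qquad \hat\tau_k^t\ge\tfrac Nn\tau^t_{k^*}-\mathcal O_p(\sqrt N)\quad(k>k^*).\tag{1}$$
*Moreover, signals of this form, all with $K<\tilde K$, can be chosen as follows.*

- *There is an absolute constant $C$ such that every $\tilde K\ge C$ admits a signal with the following property. With probability tending to one, the first $2^{\lfloor\tilde K/C\rfloor}$ estimates $\hat\tau^t$ are pairwise at sup-distance at least $N/(2\tilde K^2)$.*
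- *From a quantified Boolean formula, one can compute in polynomial time a signal, $\tilde K$ and an interval $J$ with the following property. For every fixed $t\ge2^n$, the probability that some $\hat\tau^t_k$ lies in $\frac NnJ$ tends to 1 if the formula is true and to 0 otherwise.*

The proof is in Appendix D.

**Relation with the consistency theorem of TV-HMM**: That theorem concerns an initialization in which different true change points lie in different blocks. Our signals lie outside this setting, because the whole core occupies one block. They show that no polynomial iteration guarantee follows from $\tilde K>K$ alone, even when every true regime occupies at least a fraction $\tilde K^{-2}$ of the sample.

## 5 CONCLUSION

Hard EM for univariate change points can carry out arbitrary polynomial-space computations, although the objective that it descends can be minimized exactly in polynomial time. The variational EM of **TV-HMM** reproduces these computations in the large-sample limit, from its own initialization.

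The results concern worst-case signals. **Theorem** 3 fixes the iteration index before $N$ grows, so it gives no exponential bound in $N$. It also does not cover subsampling or the semi-parametric version of **TV-HMM**. We leave open whether exponential runs exist when each initial block contains at most one true change.

## REFERENCES

Anonymous. Change point detection via variational time-varying hidden Markov model. Manuscript.

D. Arthur and S. Vassilvitskii. How slow is the k-means method? *SoCG*, 2006.

R. Bellman. On the approximation of curves by line segments using dynamic programming. *Communications of the ACM*, 4, 1961.

S. Chib. Estimation and comparison of multiple change-point models. *Journal of Econometrics*, 86, 1998.

D. Hallac, P. Nystrup, and S. Boyd. Greedy Gaussian segmentation of multivariate time series. arXiv:1610.07435, 2016.

S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 41, 2005.

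B.-H. Juang and L. R. Rabiner. The segmental K-means algorithm for estimating parameters of hidden Markov models. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 38, 1990.

A. Kaznatcheev, D. A. Cohen, and P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research*, 69, 2020.

A. Kehagias. A hidden Markov model segmentation procedure for hydrological and environmental time series. *Stochastic Environmental Research and Risk Assessment*, 18, 2004.

B. Manthey and J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. *STACS*, 2024.

K. Nakamura. Asynchronous cellular automata and their computational ability. *Systems, Computers, Controls*, 5, 1974.

T. Roughgarden and J. R. Wang. The complexity of the k-means method. *ESA*, 2016.

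L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

S. Vadarevu and V. Karamcheti. A new heuristic algorithm for fast k-segmentation. arXiv:2009.05148, 2020.

A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45, 2011.

## A PRELIMINARY

### A.1 Gains

The *gain* of a level $\theta$ on an interval $I$ is
$$2\theta\sum_{i\in I}g_i-\theta^2|I|.$$
The cost $\mathcal C(\tau,\theta)$ equals $\sum_ig_i^2$ minus the total gain of the regimes. Thus line 3 of **Algorithm** 1 maximizes the total gain.

### A.2 Polynomial Space

Truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). Take a deterministic one-tape machine that decides it in polynomial space. Pad the input to the space bound, and let the machine walk to the right end when it accepts.

The usual encoding of configurations then gives fixed $\Gamma$, $\Delta$ and $\mathrm{acc}$, and a polynomial-time map from formulas to strings that do not end in $\mathrm{acc}$. A formula is true exactly when repeated parallel application of $\Delta$, with boundary letters 0, writes $\mathrm{acc}$ in the last position. For a string of length $m_2$, this happens within $|\Gamma|^{m_2}$ steps if it happens at all.

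## B PROOF OF THEOREM 1

We first add bookkeeping to the automaton. We then express each transition as the maximization of a bilinear score, and finally realize that score as a gain. All constants in this appendix depend only on the rule.

### B.1 Extended States

An *output* is a triple $(h,x,c)\in\mathbb Z\times\Sigma\times\mathbb Z_3$. We call $c$ its *phase*. Counting phases modulo three is a standard device for asynchronous automata (Nakamura, 1974).

A *state* is a tuple $p=(u,o,w,r)$. Here $o=(h,x,c)$ is the present output, $u$ is the output last read from the left, $w$ is the previous output, and $r\ge1$ is an integer rank. The flag of $p$ is $\chi(x)$.

Given a left output $u^*=(h^*,x^*,c^*)$ and a right flag $f$, put
$$x'=F(x^*,x,f),\qquad h'=\begin{cases}f&u^*\ne u,\\ h+(2f-1)\mathbf 1\{x'\ne x\}&u^*=u.\end{cases}$$
Let $c'=c+\mathbf 1\{(h',x')\ne(h,x)\}$ and $o'=(h',x',c')$. The successor of $p$ is
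$$R_f(u^*,p)=\begin{cases}(u^*,o',o,1)&u^*\ne u,\\ p&u^*=u\text{ and }o'=o=w,\\ (u,o',o,r+1)&\text{otherwise.}\end{cases}$$
For fixed $u^*$ and $p$,
$$R_0\ne R_1\ \Longrightarrow\ h(R_0)<h(R_1).\tag{2}$$
Indeed, we always have $h(R_0)\le h(R_1)$. Equality requires that $u^*=u$ and that neither flag changes $x$, in which case $R_0=R_1$.

Let $o_j=(0,x_j^0,0)$, and initialize cell $j$ at $p_j^0=(o_{j-1},o_j,o_j,1)$, with $o_{-1}=o_0$. Freeze cells $0$ and $m+1$, and update the others simultaneously by the successor map. The symbols then follow the original automaton. The extended run has three further properties.

**1.** The left output $u^*$ either equals $u$ or is one phase ahead of $u$. This holds because $u$ is the left output at the preceding time, or the initial left output when $t=0$.

**2.** We have $u(p_{j+1}^t)=w(p_j^t)$ for $1\le j\le m$. Both equal $o_j$ at time 0 and $o(p_j^{t-1})$ afterwards. For $j=m$, this uses that the output of cell $m$ is constant by **A2**.

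**3.** We have $|h|\le|\Sigma|$ and $r\le2|\Sigma|$. To see this, call a step with $u^*\ne u$ a reset. During consecutive steps without a reset, **A1** allows at most $|\Sigma|-1$ changes of $x$. The value $h$ moves only at these changes. The rank increases only at such a change, or directly after such a change or a reset.

Let $\mathcal U$ be the set of outputs with $|h|\le|\Sigma|$. Identify it with $\{1,\dots,U\}$ so that a larger $h$ always receives a larger number. All states of the run lie in the finite set $P=\mathcal U^3\times\{1,\dots,2|\Sigma|\}$.

Call $(p^-,p,p^+)\in P^3$ *admissible* if:

- $o(p^-)$ equals $u(p)$ or is one phase ahead of it;
- $u(p^+)=w(p)$;
- the successor $R_f(o(p^-),p)$ lies in $P$, where $f$ is the flag of $p^+$.

Every triple of neighbors in the run is admissible.

### B.2 Transitions as Maximizers

Put $q=|P|$ and $d=4q+6$.

**Lemma 3.** *There are an integer $\lambda\ge2$, distinct positive multiples $s_p$ of $d+1$, integers $b_p$, rationals $\phi_p$ and vectors $v_p\in\mathbb Q^q$ with the following property. Put $a_p=s_p-b_p/\lambda$. For every admissible triple, the successor of $p$ is the unique maximizer over $p'\in P$ of*
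$$\Psi(p')=a_{p'}(a_p+b_{p^-})+\lambda^{-2}b_{p'}(b_p+a_{p^+})+\langle v_p,v_{p'}\rangle+\phi_{p'}.\tag{3}$$

**Proof:** Enumerate $P$ by $i(p)\in\{1,\dots,q\}$, with the $q_0$ states of flag 0 first. Set
$$e=d+1,\qquad D=2q+2,\qquad \bar s=eD(U+1),$$
$$M=q(\bar s^2+3),\qquad B=36M|\Sigma|^2,\qquad \lambda=4BU\bar s.$$
Define
$$s_p=e\big(Du(p)+i(p)\big),\qquad b_p=B\,o(p),\qquad \vartheta_p=e\big(Dw(p)+q_0+\tfrac12\big).$$
Then $0<a_p,\vartheta_p<\bar s$, and
$$b_p/\lambda\le\tfrac14,\qquad \lambda^{-2}|b_{p'}-b_p|\,\bar s\le\tfrac14.$$
In an admissible triple we have $u(p^+)=w(p)$. Hence $a_{p^+}-\vartheta_p$ is positive if $p^+$ has flag 1 and negative otherwise.

Write $p\prec p'$ if either

- $u(p')=u(p)$ and $r(p')=r(p)+1$; or
- $u(p')$ is one phase ahead of $u(p)$ and $r(p')=1$.

Since there are three phases, $p\prec p'$ and $p'\prec p$ cannot both hold. We may therefore define a symmetric matrix $\kappa$ as follows. For $p\prec p'$, write $R_f=R_f(u(p'),p)$ and put
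$$\kappa(p,p')=\kappa(p',p)=\begin{cases}\mathbf 1\{p\notin\{R_0,R_1\}\}-\lambda^{-2}(b_{p'}-b_p)\vartheta_p&p'\in\{R_0,R_1\},\\-1&\text{otherwise.}\end{cases}$$
All other entries, including the diagonal, are zero. Let
$$\mathcal K(p,p')=M\mathbf 1\{p=p'\}+2M\,r(p)r(p')\mathbf 1\{u(p)=u(p')\}+\kappa(p,p').$$
The middle term is positive semidefinite, and
$$\|\kappa\|_{\rm op}+\|a\|^2+\lambda^{-2}\|b\|^2\le2q+q\bar s^2+q=M.$$
Thus $\mathcal K-aa^\top-\lambda^{-2}bb^\top$ is the Gram matrix of vectors $v_p\in\mathbb R^q$. Finally, put
$$\phi_p=B\big(\tfrac12eD\,u(p)^2-a_pu(p)\big)+M\big(2r(p)-r(p)^2\big).$$

Fix an admissible triple. Write $u^*=o(p^-)$, and write $u,r$ and $u',r'$ for the fields of $p$ and $p'$. Up to a term independent of $p'$, we have $\Psi=\Psi_1+\Psi_2+\Psi_3$, where
$$\begin{aligned}
\Psi_1&=B\big[a_{p'}(u^*-u')+\tfrac12eD(u'^2-u^{*2})\big],\\
\Psi_2&=M\big[\mathbf 1\{p'=p\}+2rr'\mathbf 1\{u'=u\}+2r'-r'^2\big],\\
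\Psi_3&=\kappa(p,p')+\lambda^{-2}(b_{p'}-b_p)a_{p^+}.
\end{aligned}$$
Here $|\Psi_2|\le16M|\Sigma|^2$ and $|\Psi_3|<2$. We treat the three terms in turn.

**1. The input.** Write $a_{p'}=eDu'+\zeta$, where $0<\zeta\le eq$. Then
$$\Psi_1=B\big[-\tfrac12eD(u^*-u')^2+\zeta(u^*-u')\big].$$
This is zero if $u'=u^*$ and at most $-B$ otherwise. Since $B>32M|\Sigma|^2+4$, every maximizer has $u'=u^*$.

**2. The rank.** Among states with $u'=u^*$, the value of $\Psi_2/M$ is, up to a constant,
$$-(r'-1)^2\quad\text{if }u^*\ne u,\qquad \mathbf 1\{p'=p\}-(r'-r-1)^2\quad\text{if }u^*=u.$$
These expressions are nonpositive integers, and they vanish at the successor. Since $M>4$, they vanish at every maximizer. The remaining candidates are the states $p'\succ p$ with $u'=u^*$, together with $p$ if $u^*=u$.

**3. The flag.** Write $R_f=R_f(u^*,p)$. A candidate $p'\in\{R_0,R_1\}$ has
$$\Psi_3=\mathbf 1\{p\notin\{R_0,R_1\}\}+\lambda^{-2}(b_{p'}-b_p)(a_{p^+}-\vartheta_p),$$
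and the last term has absolute value at most $1/4$. Any other candidate $p'\ne p$ has $\Psi_3\le-3/4$. If $p$ is a candidate outside $\{R_0,R_1\}$, it has $\Psi_3=0$, while the successor has $\Psi_3\ge3/4$.

Hence every maximizer lies in $\{R_0,R_1\}$. If these are two distinct elements of $P$, then (2) gives $b_{R_0}<b_{R_1}$. The sign of $a_{p^+}-\vartheta_p$ then strictly selects the successor.

There are finitely many admissible triples, so the strict inequalities survive a sufficiently close rational approximation of the vectors $v_p$. $\square$

Let $\delta_0>0$ be the smallest winning margin in **Lemma** 3.

### B.3 The Sequence

The sequence contains a *word* of length $d$ for each cell $1\le j\le m$ and each state $p\in P$. A segmentation will record the state of a cell by isolating the entries of the corresponding word. We use a perfect square $W>\bar s$ and positive integers $\rho$ and $Z$, to be chosen in this order.

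**Positions.** Put $\sigma_j=\lambda^{-j}$ and $A_j=\sum_{0\le i<j}\sigma_i$. For $0\le j\le m+1$, define
$$X_{j,p}=j(W+d)+s_p,\qquad S_{j,p}=W\sum_{i=1}^jA_i+A_js_p+\sigma_ja_p.$$
Let $p_0$ and $p_{m+1}$ be the frozen states. Index the sequence by the integers in $(X_{0,p_0}+d,\,X_{m+1,p_{m+1}}]$. The word $(j,p)$ occupies $(X_{j,p},X_{j,p}+d]$, and its entries will sum to zero.

Before, between and after the words are nonempty stretches of *background*. Start the cumulative sum at $S_{0,p_0}$. Fill each stretch with the constant that brings the cumulative sum to $S_{j,p}$ at the next word $(j,p)$, or to $S_{m+1,p_{m+1}}$ at the end. The background does not depend on $\rho$ or $Z$.

**Words.** Define
$$\begin{aligned}
\Phi_{j,p}&=(A_j^2-A_{j+1}^2)s_p+2A_j\sigma_ja_p+2A_{j+1}\sigma_{j+1}b_p,\\
\gamma_{j,p}&=2\sigma_j^2\phi_p/W-\Phi_{j,p}-4\rho^2j^2,\\
z_{j,p}&=\big(\sigma_jv_p/(2\sqrt W),\ \rho j\big)\in\mathbb Q^{q+1}.
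\end{aligned}$$
Let $\delta=(z_{j,p},-z_{j,p},\gamma_{j,p}/(4Z))\in\mathbb Q^{d/2}$. The word $(j,p)$ is
$$Z+\delta_1,\ -Z-\delta_1,\ \dots,\ Z+\delta_{d/2},\ -Z-\delta_{d/2}.$$

**Segmentations.** Given states $(p_1,\dots,p_m)$, make every entry of each word $(j,p_j)$ a singleton regime. The remaining $m+1$ intervals are also regimes, called *gaps*. We say that this segmentation *encodes* the states.

**Lemma 4.** *One can choose a constant $W$, $\rho=\mathcal O(m)$ and $Z=\mathcal O(m^5\lambda^m)$ so that the following holds. If all triples of neighboring states are admissible, then the unique minimizer for the means of their encoding is the encoding of their successors.*

**Proof:** We have $A_{j-1}s_p+\sigma_{j-1}a_p=A_js_p-\sigma_jb_p$. Therefore gap $j$, which lies between cells $j-1$ and $j$, has length and sum
$$n_j=W+s_{p_j}-s_{p_{j-1}},\qquad A_jn_j+\sigma_j(a_{p_j}+b_{p_{j-1}}).\tag{4}$$
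Its mean is $A_j+\epsilon_j$, where $\epsilon_j=\sigma_j(a_{p_j}+b_{p_{j-1}})/n_j$. The other levels form $m$ groups of $d$ consecutive levels, each equal to the entries of a current word.

**1. Each group selects a whole word.** Divide the data and levels by $Z$ and let $Z\to\infty$. The background and gap levels tend to 0, and every word tends to $(1,-1,\dots,1,-1)$. Every interval then has sum in $\{-1,0,1\}$.

In this limit, a gap level has gain 0. A level $\pm1$ has gain 1 on a single entry of its own sign, and gain at most 0 on every other interval, including an empty one. The maximum total gain is therefore $md$. Since words are separated by background, it is attained exactly when every group covers one whole word by singletons. All other segmentations have gain at most $md-1$.

For constant $W$ and $\rho=\mathcal O(m)$, the background, gap levels and coordinates $\delta_i$ are $\mathcal O(m^4)$. The sequence has length $\mathcal O(m)$. Hence the normalized total gain differs from its limit by $\mathcal O(m^5/Z)$, uniformly over segmentations. The conclusion persists once $Z$ is at least a large constant times $m^5$.

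**2. Each group selects a word of its own cell.** Suppose that the group with levels from word $(j,p)$ covers word $(j',p')$, and let $\delta,\delta'$ be the two defining vectors. The part of its gain that depends on $(j',p')$ is
$$4\sum_i(Z+\delta_i)\delta_i'=\gamma_{j',p'}+8\langle z_{j,p},z_{j',p'}\rangle+\frac{\gamma_{j,p}\gamma_{j',p'}}{4Z^2}.\tag{5}$$
Since $\gamma_{j,p}=\mathcal O(m^4)$, taking $Z$ to be a large constant times $m^5\lambda^m$ bounds the last term by $\delta_0\sigma_m^2/(4W)$ in absolute value.

The dependence of the first two terms on $\rho$ is $4\rho^2j^2-4\rho^2(j-j')^2$. Their other parts, summed over the groups, are $\mathcal O(m)$ independently of $\rho$ and $Z$. The same holds for the total gain of the gaps, because whole words sum to zero. Taking $\rho$ to be a large constant times $m$ therefore forces $j'=j$ for every group.

**3. Each group selects the successor.** Every choice $(p_1',\dots,p_m')$ gives a valid segmentation. By (4), the gain of gap $j$ under this choice is
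$$(A_j^2-\epsilon_j^2)(W+s_{p_j'}-s_{p_{j-1}'})+2(A_j+\epsilon_j)\sigma_j(a_{p_j'}+b_{p_{j-1}'}).$$
The total gain thus separates over cells. The terms from gaps $j$ and $j+1$ that involve $p'=p_j'$ sum to
$$\Phi_{j,p'}+2\epsilon_j\sigma_ja_{p'}+2\epsilon_{j+1}\sigma_{j+1}b_{p'}-(\epsilon_j^2-\epsilon_{j+1}^2)s_{p'}.$$
Adding (5) cancels $\Phi_{j,p'}$ exactly. Now substitute
$$\epsilon_j=\frac{\sigma_j}{W}\big(a_{p_j}+b_{p_{j-1}}+\mathcal O(1/W)\big),\qquad \sigma_{j+1}=\sigma_j/\lambda.$$
Up to a term independent of $p'$, the result is
$$\frac{2\sigma_j^2}{W}\big[\Psi(p')+\mathrm{err}(p')\big],\qquad |\mathrm{err}(p')|\le\frac{\delta_0}8+\mathcal O(1/W),$$
where $\Psi$ is the score (3) for $(p_{j-1},p_j,p_{j+1})$. The implied constant depends only on the rule. A sufficiently large constant $W$ makes the error smaller than $\delta_0/2$, and **Lemma** 3 gives the claim. $\square$

Start **Algorithm** 1 from the encoding of the initial extended states. By **Lemma** 4, the run is strict and $\tau^t$ encodes the states at time $t$. The first change point of group $j$ is $X_{j,p_j^t}$, which determines $x_j^t$. The sequence has $\mathcal O(m)$ entries, each a rational with $\mathcal O(m)$ bits computed by the formulas above. This proves **Theorem** 1. $\square$

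## C PROOF OF THEOREM 2

**Proof of Lemma 1:** Fix the left symbol. A clock cell moves along a cycle of six symbols, from which the edge leaving $(0,\text{left signal})$ has been removed. Every other cell changes at most once. This gives **A1**, and the inert cells give **A2**.

Call a clock cell idle if $\alpha=0$. Suppose that a clock cell is idle, that the clock cells to its right are idle with flag 0, and that the relay holds 0. Suppose also that its left signal differs from its flag and is held until the flag changes.

The cell raises its signal and waits for the right flag to become 1. It then lowers its signal and waits for that flag to become 0. Finally, it flips its own flag and becomes idle. By induction from the relay, both waits end, and the clock cells to its right and the relay return to their original symbols.

Thus each request causes two requests to the next cell. The frozen cell issues one request, so the relay changes $2^{m_1}$ times. Let these changes occur at times $t_1<t_2<\cdots$. The last clock cell must react between two of them, so $t_{i+1}\ge t_i+2$.

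The $j$-th tape cell completes its $i$-th tick at time $t_i+j$. In the configuration that it reads, a tape cell on its left has completed $i$ ticks, and a tape cell on its right has completed $i-1$. The right neighbor therefore has the same counter value as the cell itself.

During each round of $|\Gamma|$ ticks, $\mathrm{buf}$ consequently receives the right neighbor's current letter. At the last tick of the round, $\mathrm{old}_{\rm left}$ is the left neighbor's letter before its update. Both boundary letters are 0, because the lamp has flag 0 and the relay is not a tape cell. Each round therefore applies $\Delta$ in parallel. The claim about the lamp follows from its rule. $\square$

**Proof of Lemma 2:** The sequence has at most $k^\circ+n^\circ+4$ constant stretches, so $K\le2n^\circ+3<\tilde K$. Also $n=(\tilde K+1)(n^\circ+2)\le\tilde K^2$.

Let $Y^\circ=\max(1,\|g^\circ\|_\infty)$. Consider any list of levels
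$$H,\quad \theta_1,\dots,\theta_{k^\circ},\quad \theta_{\rm g},\quad -6GH,\dots,-6GH\tag{6}$$
with $|\theta_k|\le Y^\circ$ and at least one tail level. Here $\theta_{\rm g}$ is either $-2GH$ or the mean of the block containing the core.

Divide by $H$ and let $H\to\infty$. The data become $L$ ones, $G-1$ zeros, the spike $G$, $n^\circ$ zeros, the guard $-2G$ and the tail $-6G$. The levels become $1$, then $k^\circ$ zeros, then $-2G$ or $-G/L$, and finally $-6G$.

Consider the assignment that gives the first level everything through the spike, gives the core to the zero levels, and gives the guard and tail to their own levels. Every point after the spike receives its nearest level value. Any other value increases the cost of that point by at least 1. The points through the spike cost
$$(G-1)+(G-1)^2=G^2-G.$$
If the spike receives the first level, so do all earlier points. Otherwise the spike alone costs at least $G^2$. Hence this assignment is optimal by a margin of at least 1, apart from the splits within the core and within the tail.

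For finite $H$, normalized costs differ from their limits by $\mathcal O(n^3Y^\circ/H)$. Take $H$ to be a large constant times $n^3Y^\circ$. Every minimizer then has the stated form, and its restriction to the core minimizes the core's cost for $\theta_1,\dots,\theta_{k^\circ}$.

The initial block means have the form (6), with $\theta=\theta^\circ$. After the assignment, the first regime has mean $(LH+GH)/(L+G)=H$, and the guard has mean $-2GH$. The new means again have the form (6). Induction and strictness of the core's run finish the proof. $\square$

**Iteration count.** The cost of a segmentation at its own means strictly decreases at every iteration. There are $2^{n-1}$ partitions into nonempty intervals, which gives the upper bound.

For the lower bound, take $m_2=0$ in **Section** 3.1. By **Theorem** 1 and **Lemma** 1, a sequence of length $\mathcal O(m_1)$ has a strict run with at least $2^{m_1}$ iterations.

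**PSPACE-completeness.** Each iteration takes polynomial time by dynamic programming, and only the current segmentation must be stored. The problem is therefore in PSPACE.

For hardness, put the string of Appendix A.2 on the tape, and take $m_1=\lceil(m_2+1)\log_2|\Gamma|\rceil$. By **Lemma** 1, the lamp ends on exactly when the formula is true.

In the extended run, the lamp's symbol can change only at a reset, and its right flag is always 0. Its field $h$ is thus always 0. Its final output is $u_{\rm on}=(0,\mathrm{on},1)$ if the formula is true and $(0,\mathrm{off},0)$ otherwise. At the fixed point, this output equals $u(p_m)$.

In the indexing of Appendix B.3, put
$$J=m(W+d)+[\,eD\,u_{\rm on},\ eD(u_{\rm on}+1)\,].$$
The change points of word $(m,p)$ lie strictly inside $J$ if $u(p)=u_{\rm on}$, and outside $J$ otherwise. The words of other cells and both ends of the sequence also lie outside $J$. Hence the output has a change point in $J$ exactly when the formula is true.

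Finally, apply **Lemma** 2 with $\tilde K=2n^\circ+4$ and shift $J$ with the core. This gives equal-length initialization and $\tilde K>K$, without adding a change point in $J$. $\square$

## D PROOF OF THEOREM 3

All constants may depend on the signal, the hyperparameters and the fixed iteration index. For a main regime, let $\theta_k$ and $\mathrm{var}_k$ be the mean and variance of $g$ on regime $k$ of $\tau^t$. For $k^*<k\le\tilde K+1$, let $\theta_k$ be the tail value and put $\mathrm{var}_k=0$.

We prove by induction that, after $t$ iterations,
$$\begin{gathered}
\ell_k(y)=\log\mathcal N(y\mid\mu_k,\bar\Lambda_k^{-1})+\mathcal O_p(N^{-1}),\\
\mu_k=\varepsilon\theta_k+\mathcal O_p(N^{-1/2}),\qquad \bar\Lambda_k^{-1}=1+\varepsilon^2\mathrm{var}_k+\mathcal O_p(N^{-1/2}),
\end{gathered}\tag{7}$$
where the first error does not depend on $y$. At $t=0$, this follows from the usual rates for sample moments. Assume (7), and consider iteration $t+1$.

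We use two facts. First, Kolmogorov's maximal inequality gives
$$\max_{I\text{ interval}}\Big|\sum_{i\in I}(y_i^a-\mathrm Ey_i^a)\Big|=\mathcal O_p(\sqrt N),\qquad a=1,2.\tag{8}$$
Second, every row of $\Pi_k$ in use sums to $1+\eta t$, and its allowed entries are at least $1/(N+1)$.

**1. The population risk.** For an integer segmentation of $g$, define
$$\mathcal R(\tau)=-\sum_k\sum_{j\in I_k}\mathrm E\log\mathcal N(\varepsilon g_j+\xi\mid\varepsilon\theta_k,\,1+\varepsilon^2\mathrm{var}_k),$$
where $\xi$ is standard normal. All tail regimes have the same parameters, so $\mathcal R$ depends only on the main change points.

For $x,z\ge0$,
$$\Big|\log(1+x)+\frac{1+z}{1+x}-1-z\Big|\le\max(x^2,xz).$$
Apply this with $x=\varepsilon^2\mathrm{var}_k\le\varepsilon^2Y^2$ and $z=\varepsilon^2(g_j-\theta_k)^2\le4\varepsilon^2Y^2$. We obtain
$$\mathcal R(\tau)=\text{const}+\tfrac12\varepsilon^2\big[\mathcal C(\tau,\theta)+\mathrm{err}(\tau)\big],\qquad|\mathrm{err}(\tau)|\le4n\varepsilon^2Y^4.$$
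Every $\mathcal C(\tau,\theta)$ is an integer multiple of $(n!)^{-2}$, and $8n\varepsilon^2Y^4<(n!)^{-2}$. By **Lemma** 2, the main change points of $\tau^{t+1}$ therefore minimize $\mathcal R$ uniquely, with some margin $\delta_1>0$.

The risk is a sum of functions of the individual $\tau_k$. Extend each function linearly between integers. For a real ordered vector $\tau$, round all coordinates to $\lfloor\tau_k+\upsilon\rfloor$, using one uniform variable $\upsilon\in[0,1)$. This preserves their order, and it preserves each coordinate and the risk in expectation.

The rounded main vector differs from that of $\tau^{t+1}$ with probability at least $\max_{k\le k^*}|\tau_k-\tau_k^{t+1}|/n$. Consequently,
$$\mathcal R(\tau)-\mathcal R(\tau^{t+1})\ge\frac{\delta_1}{n}\max_{k\le k^*}|\tau_k-\tau_k^{t+1}|.\tag{9}$$

**2. Concentration of the locations.** For a segmentation $\tau$ of the $N$ observations, put
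$$\mathrm{dist}(\tau)=\max_{k\le k^*}\big|\tau_k-\tfrac Nn\tau_k^{t+1}\big|.$$
By (7) and (8), uniformly in $\tau$,
$$\sum_k\sum_{i\in I_k}\ell_k(y_i)=-\frac Nn\mathcal R(n\tau/N)+\mathcal O_p(\sqrt N).$$
The logarithm of the transition weight is $\mathcal O(\log N)$, also uniformly. Comparing with a segmentation at distance zero and using (9), we get
$$Q(\tau)\le\exp\big\{\mathcal O_p(\sqrt N)-\delta_1\,\mathrm{dist}(\tau)/n\big\}.$$
There are at most $(N+1)^{\tilde K}$ segmentations. Hence, for some $D_N=\mathcal O_p(1)$,
$$Q\big(\mathrm{dist}>D_N\sqrt N\big)\le e^{-\sqrt N},\qquad \mathrm E_Q\,\mathrm{dist}=\mathcal O_p(\sqrt N).\tag{10}$$
A marginal mode has probability at least $1/(N+1)$, and $\tau_k\ge\tau_{k^*}$ for $k>k^*$. Thus (10) proves (1) at iteration $t+1$.

**3. Every regime keeps weight of order $N$.** For main regimes, this follows from (10) and their nonemptiness in $\tau^{t+1}$.

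For a tail regime, let $\ell_*$ be the true log-density on the tail, and put $\zeta=y-\varepsilon\theta_k$. By (7),
$$\ell_k(y)-\ell_*(y)=c_0+c_1\zeta+c_2(\zeta^2-1),\qquad c_1,c_2=\mathcal O_p(N^{-1/2}).$$
Up to $\mathcal O_p(N^{-1})$, the coefficient $-c_0$ is the Kullback–Leibler divergence between two Gaussians whose parameters differ by $\mathcal O_p(N^{-1/2})$. Hence $c_0=\mathcal O_p(N^{-1})$.

By (8), the sums of $\ell_k-\ell_*$ over intervals in the tail are uniformly $\mathcal O_p(1)$. The $D_N\sqrt N$ observations preceding the tail contribute a further $\mathcal O_p(1)$ in total absolute value.

Condition $Q$ on main change points with $\mathrm{dist}\le D_N\sqrt N$. The likelihood factors of any two placements of the remaining change points then differ by a factor of at most $e^{\mathcal O_p(1)}$, uniformly in the conditioning.

For a small constant $c>0$, at least a constant times $N^{\tilde K-k^*}$ placements give every tail regime length at least $cN$. Each placement has transition weight at least $(N+1)^{-(\tilde K-k^*)}$, and the total transition weight is $(1+\eta t)^{\tilde K-k^*}$. These placements therefore have conditional probability at least $e^{-\mathcal O_p(1)}$. Together with (10), this gives $N/N_k=\mathcal O_p(1)$ for every $k$.

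**4. The parameter update.** The weights $\omega_{ki}$ are a mixture of indicators of intervals. Although they depend on the data, (8) therefore gives
$$\sum_i\omega_{ki}(y_i^a-\mathrm Ey_i^a)=\mathcal O_p(\sqrt N),\qquad a=1,2.$$
By (10), the weights of a main regime differ from the indicator of its target interval by $\mathcal O_p(\sqrt N)$ in total. A tail regime has weight $\mathcal O_p(\sqrt N)$ outside the tail.

Dividing by $N_k$ and using step 3, the weighted means and variances are within $\mathcal O_p(N^{-1/2})$ of the targets in (7) for $\tau^{t+1}$. The updated $\mu_k$ and $\bar\Lambda_k^{-1}$ differ from these weighted moments by $\mathcal O_p(N^{-1})$.

Finally, with $\psi$ the digamma function,
$$\ell_k(y)-\log\mathcal N(y\mid\mu_k,\bar\Lambda_k^{-1})=\frac12\Big[\psi\Big(\frac{\nu_k}2\Big)-\log\frac{\nu_k}2-\frac{\bar\Lambda_k}{L_k}\Big]=\mathcal O_p(N^{-1}).$$
This completes the induction and proves (1).

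**5. The two consequences.** Take the core with $m_2=0$ and $m_1=\lfloor\tilde K/C\rfloor$. Its length is $\mathcal O(m_1)$, so a large absolute constant $C$ ensures $\tilde K\ge2n^\circ+4$. By **Lemma** 2, the main change points of iterates $1,\dots,2^{m_1}$ form distinct integer vectors. Applying (1) to these finitely many iterations shows that the estimates are pairwise at distance at least $N/(2n)\ge N/(2\tilde K^2)$, with probability tending to one.

For the second claim, take the sequence and interval from the reduction in Appendix C. Clearing denominators and computing $\varepsilon$ take polynomial time. Hard EM has stopped by iteration $2^n$. None of its final main change points is an endpoint of $J$, and the tail lies strictly to the right of $J$. **Equation** (1) now gives the stated limits. $\square$
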